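# A SHORT CONVERGENCE PROOF FOR A NONSMOOTH DIRECT SEARCH QUASI-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the main convergence theorem for Price's nonsmooth quasi-Newton method. When the method is run without stopping conditions then, almost surely, every cluster point near which the objective function is Lipschitz is Clarke stationary. A telescoping sum shows that the expected progress of an iteration tends to zero almost surely, whereas a nonstationary cluster point would prevent this. No Borel–Cantelli argument, countable covering or Clarke calculus is used, and no boundedness assumption is needed.

*Mathematics subject classification*: 65K05, 90C56.

*Keywords and phrases*: direct search, random directions, Clarke stationary point, expected decrease.

## 1. Introduction

Direct search methods minimize a function using its values alone. A fixed finite set of search directions suffices on smooth problems [12], but can miss every descent direction of a nonsmooth function. Methods for nonsmooth problems therefore use directions which become dense in the unit sphere, either on a mesh [2] or together with line searches [6]. Random sampling is an easy way to obtain such directions.

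This paper concerns the nonsmooth quasi-Newton (NSQN) method of Price [9] for the problem

$$\text{minimize } f(x), \quad x\in\mathbb R^n. \tag{1.1}$$

When its deterministic steps stall, NSQN selects a direction by a spherical form of accelerated random search [1], and extrapolates along it. Its main convergence result [9, Corollary 3.7] is that cluster points of the iterates at which this search is performed are almost surely Clarke stationary. The hypotheses are that $f$ is Lipschitz near each cluster point, the iterates are bounded, and their function values are bounded below.

The proof in [9] builds on estimates for difference quotients and for the ray search, and on sublinearity of the Clarke derivative. Two of its steps need further justification. First, the cluster point and the subsequence converging to it are treated as fixed, although they depend on all of the random samples. Second, the selected direction is taken to be at least as likely to lie in a certain set of descent directions as one uniform sample is. This can fail (see Remark 3.4).

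The first difficulty has been overcome for other algorithms by reduction to countably many events. Riis et al. [10, Theorem 3.5] cover the nonstationary points with countably many balls, and exclude each ball in turn. Greenstein and Hallak [7, Lemma 4.2 and Theorem 4.1] apply the conditional Borel–Cantelli lemma over countable families of neighbourhoods, directions and step lengths. Both analyses use one independently drawn direction per iteration, so neither theorem covers NSQN.

The proof below needs no such reduction. A single null set is discarded before any cluster point is chosen, and the rest of the argument concerns one fixed run. The second difficulty is removed by noting that the direction search cannot leave a small cap of descent directions which contains all of its samples. One inequality, with one small parameter, controls both the direction search and the ray search.

Several ingredients are borrowed.

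- The uniform descent inequality (3.2) appears in similar forms in [9, Proposition 3.4] and [10]. Its use to force a long ray search is Price's idea [9, Corollary 3.5].
- Summing expected decreases is the simplest case of the Robbins–Siegmund argument [11]. Palmieri et al. [8, Lemma 4.2] use it to drive direct search step sizes to zero, and Bect et al. [3] deduce consistency of sequential designs from a vanishing expected gain.
- Requiring a whole batch of samples to be favourable is familiar from gradient sampling [4].

The contribution here is the way these are combined, and no result from these papers is assumed.

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

## 2. The NSQN algorithm

The method generates iterates $x_k$ and frame sizes $h_k>0$ from given $x_1$ and $h_1$. We write $f_k=f(x_k)$, and $\mathbb S_n$ for the Euclidean unit sphere in $\mathbb R^n$. The parameters are $\tau_{\min}>0$, $\tau_{\rm acc}>0$, $\beta>1$ and a sample limit $M\ge2$. As in [9, Section 3], the stopping conditions are switched off and the minimum frame size is zero. In that setting [9] takes $M=4n+20$, but any fixed $M$ will do.

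### 2.1. The basic iteration

Algorithm 1 keeps the step numbers of [9]. The formulae used in Steps 2–5 play no part in the proof, and are omitted.

**Algorithm 1: Iteration $k$ of NSQN.**

- **Steps 2–5.** Perform deterministic ray searches along a quasi-Newton direction and the best frame direction. As soon as one returns a value below $f_k-\max(\tau_{\min},\tau_{\rm acc}h_k)$, go to Step 7.
- **Step 6.** Obtain $v\in\mathbb S_n$ from Algorithm 2, and perform a forward ray search along $v$.
- **Steps 7–8.** Let $x_{k+1}$ be the lowest point found so far. If $f_k-f_{k+1}\le\tau_{\rm acc}h_k$, put $h_{k+1}=4h_k/5$. Otherwise, a deterministic rule selects $h_{k+1}$ from $\{4h_k/5,\ h_k,\ 3h_k/2\}$.

The forward ray search evaluates $f(x_k+tv)$ at $t=0,h_k,\beta h_k,\beta^2h_k,\ldots$ in turn. It continues for as long as each value is strictly lower than the one before.

### 2.2. The global direction search

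The hyperspherical accelerated random search (HARS) uses a block $Q_k=(q_1,\ldots,q_M)$ of independent uniform samples from $\mathbb S_n$. Call $w$ *better* than $c$ if $f(x_k+h_kw)<f(x_k+h_kc)$.

**Algorithm 2: HARS.**

- **Step 1.** Set the control point $c=q_1$.
- **Step 2.** For $m=2,\ldots,M$:
  - (a) Let $w$ lie a fraction $\sigma$ of the way from $c$ to $q_m$ along a shortest great circle arc.
  - (b) If $w$ is better than $c$, replace $c$ by the better of $w$ and $-w$.
  - (c) If $f(x_k+h_kc)<f_k-\tau_{\rm acc}h_k$, leave the loop.
- **Step 3.** Return $v=c$.

The fraction $\sigma\in(0,1]$ starts at 1 and is adjusted deterministically. Neither the adjustment rule nor the treatment of ties affects the proof.

We regard the independent blocks $Q_1,Q_2,\ldots$ as drawn in advance, whether or not they are used. Then $x_k$, $h_k$ and the decision to execute Step 6 in iteration $k$ depend only on $Q_1,\ldots,Q_{k-1}$. As is implicit in [9], each $f_k$ is taken to be a measurable function of these blocks. This holds for any Borel function $f$ when ties are broken measurably.

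If a ray search in iteration $k$ never ends, the run has finitely many iterates and no cluster points. We then put $f_j=-\infty$ and $e^{f_j}=0$ for all $j>k$. Thus $\{f_k\}$ is defined and nonincreasing on every run.

## 3. Convergence

If $f$ is Lipschitz near $x^*$, its Clarke derivative [5] in the direction $u$ is

$$f^\circ(x^*;u)=\limsup_{y\to x^*,\ t\downarrow0}\frac{f(y+tu)-f(y)}{t}.$$

The point $x^*$ is *Clarke stationary* if $f^\circ(x^*;u)\ge0$ for all $u\neq0$ or, equivalently, for all $u\in\mathbb S_n$.

We begin with a routine consequence of sufficient descent, which is also noted in [9].

**Proposition 3.1.** *On any run for which $\{f_k\}$ is bounded below, Step 6 is executed for all large $k$, and $h_k\to0$.*

*Proof.* The decreases $\Delta_k=f_k-f_{k+1}\ge0$ have a finite sum. Step 6 is skipped only if $\Delta_k>\tau_{\min}$, which gives the first claim. Next, either $h_{k+1}=4h_k/5$, or $h_{k+1}\le 3h_k/2<2\Delta_k/\tau_{\rm acc}$. In both cases $h_{k+1}\le 4h_k/5+2\Delta_k/\tau_{\rm acc}$. Summing gives

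$$\frac15\sum_{k=1}^N h_k\le h_1+\frac{2}{\tau_{\rm acc}}\sum_{k=1}^\infty\Delta_k$$

for every $N$, so $h_k\to0$. □

We measure progress by $e^f$, which is bounded below even when $f$ is not. Hold $Q_1,\ldots,Q_{k-1}$ fixed, and let $f_{k+1}(Q)$ be the value that iteration $k$ would produce from the block $Q$. The *expected progress* of iteration $k$ is

$$d_k=\int\bigl(e^{f_k}-e^{f_{k+1}(Q)}\bigr)\,dQ, \tag{3.1}$$

where $dQ$ is the uniform probability measure on $(\mathbb S_n)^M$. This defines $d_k$ on every run, and the integrand is nonnegative.

**Proposition 3.2.** *Almost surely, $d_k\to0$.*

*Proof.* By independence of the blocks and Tonelli's theorem,

$$\mathbb E\sum_{k=1}^\infty d_k=\sum_{k=1}^\infty\bigl(\mathbb E\,e^{f_k}-\mathbb E\,e^{f_{k+1}}\bigr)\le e^{f_1}.$$

Hence $\sum_k d_k$ is finite almost surely. □

It remains to show that the expected progress stays away from zero near a nonstationary cluster point.

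**Theorem 3.3.** *Let NSQN be run without stopping conditions, as described in Section 2. Almost surely, every cluster point of $\{x_k\}$ near which $f$ is Lipschitz is Clarke stationary.*

*Proof.* Fix a run on which $d_k\to0$. Suppose that it has a cluster point $x^*$ near which $f$ has Lipschitz constant $L$, and that $f^\circ(x^*;u)<0$ for some $u\in\mathbb S_n$.

Near $x^*$, replacing $u$ by $v$ changes a difference quotient by at most $L\|v-u\|$. Hence, for a sufficiently small $\epsilon\in(0,1)$,

$$\frac{f(y+tv)-f(y)}{t}\le\frac{f^\circ(x^*;u)}{2}+L\epsilon\le-\epsilon \tag{3.2}$$

whenever $\|y-x^*\|\le2\epsilon$, $0<t\le\epsilon$, and $v$ lies in the cap $D=\{v\in\mathbb S_n:\|v-u\|\le\epsilon\}$.

Monotonicity of $\{f_k\}$ and continuity at $x^*$ give $f_k\ge f(x^*)$ for all $k$. By Proposition 3.1, there are infinitely many $k$ for which $\|x_k-x^*\|\le\epsilon$, $h_k\le\epsilon$ and Step 6 is executed. Take any such $k$. By (3.2),

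$$t\mapsto f(x_k+tv)\ \text{ is strictly decreasing on }[-\epsilon,\epsilon]\text{ for every }v\in D. \tag{3.3}$$

Now replace $Q_k$ by any block $Q\in D^M$. Step 6 is still executed, because that decision does not depend on $Q_k$.

*HARS returns a direction $v\in D$.* The first control point lies in $D$. If $c\in D$ then $w\in D$, since a cap smaller than a hemisphere contains the shortest arc between any two of its points. By (3.3), $w$ is better than $-w$. The next control point is therefore $c$ or $w$, and lies in $D$.

*The ray search along $v$ gives a fixed decrease.* Let $t$ be the largest of $h_k,\beta h_k,\beta^2h_k,\ldots$ not exceeding $\epsilon$, so that $t>\epsilon/\beta$. By (3.3), the search reaches $x_k+tv$. Then (3.2) gives

$$f_{k+1}(Q)\le f(x_k+tv)\le f_k-\epsilon^2/\beta.$$

Let $a>0$ be the probability that a uniform sample lies in $D$. Restricting the integral (3.1) to $D^M$ yields

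$$d_k\ge a^M e^{f(x^*)}\bigl(1-e^{-\epsilon^2/\beta}\bigr).$$

This positive bound is independent of $k$ and holds for infinitely many $k$, contradicting $d_k\to0$. The conclusion therefore holds on every run with $d_k\to0$, and so almost surely by Proposition 3.2. □

Theorem 3.3 contains [9, Corollary 3.7]. A cluster point of the iterates at which Step 6 is executed is a cluster point of $\{x_k\}$, and $f$ is Lipschitz near it by [9, Assumption 3.1]. The boundedness conditions in [9, Assumption 3.2] are not required, although bounded iterates ensure that a cluster point exists.

The following remark is not part of the proof. It explains why all $M$ samples were placed in $D$.

**Remark 3.4.** The argument in [9] uses the set $D'$ of unit directions whose Clarke derivative is at most half the minimum over $\mathbb S_n$. Since HARS draws a uniform sample, it is inferred that HARS returns a direction in $D'$ with probability at least the uniform measure of $D'$. However, HARS may discard that sample.

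For example, run Algorithm 2 at the origin on $f(y,z)=-\eta y-|z|$, with $\eta>0$ small. Here $f^\circ(0;(y,z))=-\eta y+|z|$, so

$$D'=\{(y,z)\in\mathbb S_2:\ |z|\le\eta y-\eta/2\}.$$

This arc has measure of order $\eta$, and $f\ge-3\eta/2$ on it. The returned direction is no worse than $q_1$ or $q_2$, because $\sigma=1$ initially. As $f$ is positively homogeneous, that direction can lie in $D'$ only if both of these samples have $|z|\le5\eta/2$. This event has probability $O(\eta^2)$, which is less than the measure of $D'$ for small $\eta$.

## 4. Conclusion

For NSQN without stopping conditions, almost sure Clarke stationarity of all cluster points near which $f$ is Lipschitz follows from one telescoping sum and one descent inequality. The exceptional runs lie in a single explicit null set, on which the expected progress fails to tend to zero. Beyond the definition of the Clarke derivative, the only tool needed is Tonelli's theorem. As in [9], the result does not depend on the accuracy of the gradient or Hessian estimates.
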